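\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Oracle Inference in Three-Dimensional Panel Data\\ without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dummy variables of an incomplete three-dimensional panel can be exponentially ill-conditioned.
Lasso-based inference excludes such panels through eigenvalue conditions.
We show that these conditions can be dropped.
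Every real matrix with at most three nonzero entries per row admits coordinates that preserve lengths on its column space up to a polylogarithmic factor, and in which each column has polylogarithmically many nonzero entries.
The coordinates can be computed in polynomial time.
Thresholding them matches best subset selection up to logarithms, for any pattern of missing data and any weights.
This yields uniformly valid inference that is equivalent to the oracle, allows pair effects, and tolerates nearly $\sqrt n$ nonzero effects.
In contrast, the lasso can lose a polynomial factor, and finding a short list of effects that fits is NP-hard.
With four nonzero entries per row, the coordinates need not exist.
\end{abstract}

\section{Introduction}

In the three-dimensional panel model of M\'aty\'as (1997),
\begin{equation}\label{eq:matyas}
y_{ijt}=x_{ijt}'\beta+\alpha_i+\gamma_j+\lambda_t+\varepsilon_{ijt},
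\end{equation}
the outcome is indexed by two cross-sectional units, $i\le N$ and $j\le M$, and a date $t\le T$.
The leading example is the gravity equation for exports from country $i$ to country $j$.
Applied work often adds exporter--year effects $\alpha_{it}$, importer--year effects $\gamma_{jt}$, or pair effects $\phi_{ij}$.
Omitting an effect that is present biases the estimate of $\beta$.
Including effects that are absent costs precision, and may destroy identification.

Chiang, Rodrigue, and Sasaki (2019; henceforth CRS) let the lasso choose among the effects and then de-bias the estimate of $\beta$.
Their theory concerns complete panels with fixed $T$ and no pair effects.
It requires the number $s$ of important effects to be of smaller order than $\sqrt{N\wedge M}$, and it bounds the eigenvalues of a Gram matrix away from zero.
They leave pair effects and uniform validity as open problems.

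The eigenvalue condition is the hardest of these restrictions to remove.\footnote{An exporter dummy is the sum of its exporter--year dummies, so Assumption 5 (3) of CRS can hold only after baseline categories are dropped. Sparsity depends on which ones are dropped (Koles\'ar, M\"uller, and Roelsgaard, 2026). Our results allow all categories to be kept.}
Most panels are incomplete, and the condition then depends on which triples happen to be observed.
With two sets of dummies the design is the incidence matrix of a bipartite graph. It is totally unimodular, and its eigenvalues measure connectivity (Jochmans and Weidner, 2019).
With three sets this structure is lost.
Any finite system of rational linear equations can be encoded in the observed triples of (\ref{eq:matyas}), and nonzero eigenvalues can be exponentially small.
Best subset selection is immune to this, since its squared error is of order $s\log n$ on every panel with $n$ observations.
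However, it searches over all subsets.
The question is whether a polynomial-time method can do as well.

We show that one can, up to logarithmic factors.
The main result, Theorem \ref{thm:frame}, applies to \emph{every real matrix $D$ with at most three nonzero entries per row}.
It constructs a matrix $Q$ that preserves lengths on the column space of $D$ up to a polylogarithmic factor, and for which each column of $QD$ has polylogarithmically many nonzero entries.
The bounds do not depend on the entries of $D$.
The theorem also accommodates nested effects, and for fixed $T$ it covers the full specification of CRS together with pair effects.
Thresholding in the new coordinates gives an oracle inequality with no eigenvalue, compatibility or connectivity condition (Theorem \ref{thm:oracle}).
It also gives uniformly valid inference on $\beta$ that is first-order equivalent to the oracle, for $s$ up to $\sqrt n$ divided by logarithms (Theorem \ref{thm:inference}).

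The method never produces a list of selected effects, and this is unavoidable.
We prove that finding a nearly shortest list is NP-hard already in model (\ref{eq:matyas}).
Thus inference with oracle precision is feasible in panels where selecting the model is not.

{\bf Related Literature}
Lu, Miao, and Su (2021) choose among whole sets of effects by cross-validation.
Kock (2016) and Kock and Tang (2019) study lasso inference in two-dimensional panels.
Like CRS, the latter papers use eigenvalue conditions in the tradition of Bickel, Ritov, and Tsybakov (2009).

Without such conditions, Zhang, Wainwright, and Jordan (2017) show that the lasso and related estimators can miss the rate of best subset selection.
Zhang, Wainwright, and Jordan (2014), Foster, Karloff, and Thaler (2015), and Lin, Mirrokni, and Woodruff (2026) give conditional hardness results for methods with sparse output.
The closest positive results are those of Kelner, Koehler, Meka, and Rohatgi (2021, 2023), who change coordinates before applying the lasso.
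They treat Gaussian covariates with a dependency graph of small treewidth or with few outlying eigenvalues, and ask which other ill-conditioned designs can be handled.
We restrict neither treewidth nor spectrum.
For two sets of dummies, penalized best subset selection reduces to submodular minimization (Atamt\"urk and G\'omez, 2018; Han, G\'omez, and Pang, 2022).
That reduction relies on a sign pattern that three-way designs lack.

Our construction borrows leverage sampling from Spielman and Srivastava (2011).
The use of short dependencies follows the short cycle decompositions of Chu et al.\ (2018), and disjoint recovery sets are familiar from locally decodable codes (Katz and Trevisan, 2000).
Once the coordinates are available, the statistical arguments follow Donoho and Johnstone (1994), Robinson (1988), and Belloni, Chernozhukov, and Hansen (2014).

{\bf Organization:}
Section \ref{sec:model} sets up the model, and Section \ref{sec:method} describes the procedure.
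Section \ref{sec:theory} states the main theorem and the oracle inequality.
Section \ref{sec:inference} treats inference.
Section \ref{sec:limits} collects three negative results, and Section \ref{sec:discussions} concludes.
All proofs are in the appendix.

\section{The Model Framework}\label{sec:model}

We observe an arbitrary nonrandom set of $n\ge 3$ triples $(i,j,t)$.
The richest specification of interest is
\begin{equation}\label{eq:six}
y_{ijt}=x_{ijt}'\beta+\alpha_i+\gamma_j+\lambda_t+\alpha_{it}+\gamma_{jt}+\phi_{ij}+\varepsilon_{ijt},
\end{equation}
where $\beta$ has fixed dimension $k$.
We stack this or any other specification as
\begin{equation}\label{eq:stack}
Y=X\beta+g+\varepsilon,\qquad g\in\F,
\end{equation}
where $\F$ is the column space of a known matrix $D$ with one column for each candidate effect.
The columns may be linearly dependent.

Call a real matrix with at most one nonzero entry per row a \emph{family}.
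The exporter dummies form a family, and so do the pair dummies.
The entries need not equal one, so dummies multiplied by weights or by known loadings also form a family.
A \emph{chain} is a sequence of families whose column spaces are nested.
For example, the exporter--year dummies and the exporter dummies form a chain.

\begin{assumption}[Three-Way Structure]\label{a:structure}
$D=[D_1\ \cdots\ D_h]$ consists of $h\ge3$ families, and $[D_1\ D_2\ D_3]$ spans $\F$.
After any one of $D_1,D_2,D_3$ is removed, the other $h-1$ families can be arranged in at most two chains.
\end{assumption}

For fixed effect models this assumption depends only on the list of families, and not on the observed triples.
It always holds when $h=3$.
It therefore covers (\ref{eq:matyas}), the three-way gravity specification $\alpha_{it}+\gamma_{jt}+\phi_{ij}$, and their weighted versions.
It also holds for (\ref{eq:six}) with any one main effect omitted, as we check in Appendix \ref{app:cor}.

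The researcher may declare some $d\ge0$ columns to be \emph{free}, meaning that their coefficients are unrestricted.
For a coefficient vector $\eta$, we write $\|\eta\|_0$ for the number of nonzero coefficients on the other columns.
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $P_{\mathcal A}$ is the orthogonal projection on a subspace $\mathcal A$.
Running times count arithmetic operations on real numbers, with matrix factorizations charged at their usual polynomial cost.

\begin{definition}[Sparse Frame]
A matrix $Q$ with $n$ columns is a \emph{$(\kappa,\rho)$-sparse frame} for $D$ if $Q=QP_\F$,
\[
\kappa^{-1}\|u\|^2\le\|Qu\|^2\le\|u\|^2\qquad\text{for all }u\in\F,
\]
and every column of $QD$ has at most $\rho$ nonzero entries.
\end{definition}

Each requirement is easy to meet alone.
An orthonormal basis of $\F$ preserves lengths, but it typically spreads one effect over all coordinates.
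When $D$ has full column rank, least squares coefficients give each effect one coordinate, but they distort lengths by the condition number of $D$.

\section{Overview of the Method}\label{sec:method}

The procedure has four steps, of which the first two use only $D$.

\medskip\noindent{\bf Step 1:}
Compute a $(\kappa,\rho)$-sparse frame $Q$ for $D$.

\medskip\noindent{\bf Step 2:}
Delete the rows of $Q$ that are not orthogonal to all free columns, and call the result $Q_0$.
Let $\W\subset\F$ be spanned by the right singular vectors of $Q_0$ with singular value at least $\kappa^{-1/2}$.
Put
\[
\U=\F\cap\W^\perp,\qquad \Theta=(Q_0P_\W)^+,
\]
where $^+$ denotes the pseudo-inverse.
If no column is free, then $\U=\{0\}$ and $\Theta=Q^+$.

\medskip\noindent{\bf Step 3:}
Let $H_\mu$ set to zero all coordinates of absolute value at most $\mu$.
Estimate the fixed effect component of a vector $Z\in\mathbb R^n$ by
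\begin{equation}\label{eq:fit}
\widehat g(Z)=P_\U Z+\Theta H_\mu(Q_0Z).
\end{equation}
Form $\widetilde Y=Y-\widehat g(Y)$, and $\widetilde X_l=X_l-\widehat g(X_l)$ for each column $X_l$ of $X$.
Set
\[
\widehat\beta=(\widetilde X'\widetilde X)^{-1}\widetilde X'\widetilde Y .
\]

\noindent{\bf Step 4:}
Let $c$ index clusters of observations, such as the pairs $(i,j)$, and let $\widehat\varepsilon=\widetilde Y-\widetilde X\widehat\beta$.
Estimate the variance of $\sqrt n(\widehat\beta-\beta)$ by
\[
\widehat\Sigma=\widehat\Gamma^{-1}\widehat\Omega\widehat\Gamma^{-1},\qquad
\widehat\Gamma=\frac{\widetilde X'\widetilde X}{n},\qquad
\widehat\Omega=\frac1n\sum_c\widetilde X_c'\widehat\varepsilon_c\widehat\varepsilon_c'\widetilde X_c .
\]

\section{The Main Theory}\label{sec:theory}

The main result is that Step 1 can always be carried out with polylogarithmic $\kappa$ and $\rho$.

\begin{theorem}[Sparse Frames]\label{thm:frame}
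Under Assumption \ref{a:structure}, $D$ has a $(\kappa,\rho)$-sparse frame with
\[
\kappa\le C_h(\log n)^{4h-4}\qquad\text{and}\qquad\rho\le C_h(\log n)^{7h-6},
\]
where $C_h$ depends only on $h$.
For fixed $h$, a randomized algorithm finds it in expected polynomial time.
\end{theorem}

\begin{corollary}[Row-Sparse Matrices and the Full Specification]\label{cor:frame}
Sparse frames with the following parameters can be found in expected polynomial time, where $C$ is an absolute constant.
\begin{enumerate}[(i)]
\item For any real matrix with $n$ rows and at most three nonzero entries per row, $\kappa\le C(\log n)^8$ and $\rho\le C(\log n)^{15}$.
\item For all six families of (\ref{eq:six}), on any set of observed triples, $\kappa\le C(\log n)^{16}$ and $\rho\le C(N\wedge M\wedge T)(\log n)^{29}$.
\end{enumerate}
\end{corollary}

See Appendices \ref{app:frame} and \ref{app:cor} for the proofs.
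The idea is to remove one family at a time.
Leverage sampling first gives a weighted subsample that preserves lengths on $\F$.
Each sampled observation can be charged to one of its three columns so that no column is charged more than $O(\log n)$ times.
On the observations charged to $D_1$, every column of $D_1$ is then a short combination of unit vectors.
It remains to find coordinates in which the other families and all unit vectors are sparse.

We cannot simply subsample again, because the unit vectors span the whole space.
But the remaining columns are spanned by two families, whose rows can be viewed as edges of a graph.
A dense graph has small subgraphs with more edges than vertices, and the corresponding rows are linearly dependent whatever their entries.
Solving each dependency for the row with the largest coefficient expresses that row through a few others, with coefficients bounded by one.
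We call such an expression a replica.
The difference between an observation and a replica is free of the remaining effects.
The average of many disjoint replicas has a small norm, so these averages can be subsampled.
Charging them to columns removes one more family, and the argument repeats.

Say that a random vector $\xi$ is \emph{$\sigma$-sub-Gaussian} if $(\E|a'\xi|^q)^{1/q}\le\sigma\sqrt q$ for all unit vectors $a$ and all $q\ge2$.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Let $Q$ be a $(\kappa,\rho)$-sparse frame for $D$, and let $Z=g+\xi$ with $g\in\F$.
Then $\dim\U\le\rho d$, and on the event $\|Q_0\xi\|_\infty\le\mu/2$,
\[
\|\widehat g(Z)-g\|^2\le\|P_\U\xi\|^2+9\kappa\min_\eta\Big\{\|g-D\eta\|^2+\mu^2\rho\|\eta\|_0\Big\}.
\]
If $\E|a'\xi|^q\le K^q$ for some $q\ge2$ and all unit vectors $a$, this event has probability at least $1-n(2K/\mu)^q$.
If $\xi$ is $\sigma$-sub-Gaussian and $\mu\ge8\sigma\sqrt{\log n}$, it has probability at least $1-1/n$.
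\end{theorem}

See Appendix \ref{app:oracle} for the proof.

\begin{remark}[Optimality on Every Design]
Take $d=0$, $\mu=8\sigma\sqrt{\log n}$, and $g=D\eta$ with $\|\eta\|_0\le s$.
For the matrices of Corollary \ref{cor:frame} (i) and sub-Gaussian errors, we obtain
\[
\|\widehat g(Z)-g\|^2\le C\sigma^2s(\log n)^{24}
\]
with probability at least $1-1/n$, regardless of the size of $\eta$.
Under $N(0,\sigma^2I)$ errors, an oracle who knows that $g$ lies in the span of $s$ given independent columns has minimax risk $\sigma^2s$.
The bound is thus optimal up to logarithms for each such matrix of rank at least $s$.
\end{remark}

\section{Asymptotic Normality and Variance Estimation}\label{sec:inference}

Decompose each regressor as $X_l=m_l+V_l$ with $m_l=\E X_l$, and let $V=[V_1\ \cdots\ V_k]$.
Define
\[
\Gamma=\frac1n\E V'V,\qquad\Omega=\frac1n\sum_c\E V_c'\varepsilon_c\varepsilon_c'V_c .
\]
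The panel and all distributions may change with $n$, while $k$, $q$ and $K$ stay fixed.
As in CRS, sparsity is imposed on both the outcome and the regressors.

\begin{assumption}[Approximate Sparsity]\label{a:sparse}
$\|\beta\|\le K$.
The vectors $g,m_1,\dots,m_k$ are nonrandom elements of $\F$.
Each lies within distance $c_s$ of some $D\eta$ with $\|\eta\|_0\le s$, where $s\ge1$.
\end{assumption}

\begin{assumption}[Moments]\label{a:moments}
The clusters partition the sample and have size at most $b$.
The blocks $(V_c,\varepsilon_c)$ are independent, and $\E[\varepsilon\mid V]=0$.
For some $q\ge4$ and all unit vectors $a$, $\E|a'V_l|^q\le K^q$ and $\E[|a'\varepsilon|^q\mid V]\le K^q$.
The eigenvalues of the $k\times k$ matrices $\Gamma$ and $\Omega$ are at least $1/K$.
\end{assumption}

\begin{assumption}[Rates]\label{a:rates}
Either $\mu/n^{1/q}\to\infty$, or else $\varepsilon,V_1,\dots,V_k$ are $K$-sub-Gaussian and $\mu/\sqrt{\log n}\to\infty$.
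With $\Delta=\kappa(c_s^2+\mu^2\rho s)$,
\[
b^2\rho d+b\Delta^2=o(n).
\]
\end{assumption}

Heteroskedasticity and dependence within clusters are allowed.
The matrix $D$ enters the rate condition only through $\kappa$ and $\rho$, which Theorem \ref{thm:frame} controls.
Suppose that $T$ is fixed, the clusters are pairs, the errors are sub-Gaussian, $\mu=\log n$, and $c_s^2=O(s)$.
Assumption \ref{a:rates} then holds for model (\ref{eq:six}) as soon as
\begin{equation}\label{eq:simple}
s(\log n)^C=o(\sqrt n)\qquad\text{and}\qquad d(\log n)^C=o(n)
\end{equation}
for an absolute constant $C$.

\begin{theorem}[Oracle Inference]\label{thm:inference}
Let $Q$ be a $(\kappa,\rho)$-sparse frame for $D$.
Along any sequence of models (\ref{eq:stack}) satisfying Assumptions \ref{a:sparse}--\ref{a:rates},
\[
\sqrt n(\widehat\beta-\beta)=\Gamma^{-1}\frac{V'\varepsilon}{\sqrt n}+o_p(1),\qquad
\widehat\Sigma=\Gamma^{-1}\Omega\Gamma^{-1}+o_p(1),
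\]
and $\widehat\Sigma^{-1/2}\sqrt n(\widehat\beta-\beta)\leadsto N(0,I_k)$.
\end{theorem}

See Appendix \ref{app:inference} for the proof.
Since the sequence is arbitrary, the usual confidence intervals are valid uniformly over all panels, effects and distributions that satisfy the assumptions with common constants and rates.

\begin{remark}[Efficiency]
The expansion is that of an oracle who knows $g,m_1,\dots,m_k$ and regresses $V\beta+\varepsilon$ on $V$.
With i.i.d.\ homoskedastic $(V,\varepsilon)$, including all the dummies instead reduces the expected variation in the regressors from $n\Gamma$ to $(n-\operatorname{rank}D)\Gamma$.
This loss is of first order when many effects apply to only a few observations.
With pair effects, the rank is at least $n/T$.
\end{remark}

\begin{remark}[Gravity Analysis]
Let $T$ be fixed and declare all exporter--year and importer--year effects free.
They may then be dense, and (\ref{eq:simple}) asks only that the average country have polylogarithmically many partners.
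The pair effects are assumed approximately sparse.
Assumption \ref{a:moments} permits $V_{ijt}$ to be constant over $t$.
Theorem \ref{thm:inference} therefore covers time-invariant bilateral regressors, whose coefficients cannot be estimated once all pair dummies are included.
\end{remark}

\section{Limits of Model Selection in Incomplete Panels}\label{sec:limits}

The first two results explain why the change of coordinates is needed.
We begin with the lasso, which minimizes $\frac12\|Z-D\eta\|^2+\sum_aw_a|\eta_a|$.
The following example adapts the argument of Zhang, Wainwright, and Jordan (2017) to fixed effects.

\begin{proposition}[The Lasso]\label{prop:lasso}
There are arbitrarily large panels with effects $\alpha_i+\gamma_j$ such that, for $Z\sim N(D\eta,I_n)$ and any nonrandom penalties $w_a\ge0$, the lasso satisfies
\[
\sup_{\|\eta\|_0\le2}\E\|D\widehat\eta-D\eta\|^2\ge\sqrt n/C
\]
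for an absolute constant $C$.
\end{proposition}

With three families, the difficulty extends to every method that ends with a short list of dummies, even when there is no noise.

\begin{proposition}[Hardness of Selection]\label{prop:hard}
Fix a positive integer $p$.
Consider the task whose input is a panel with effects $\alpha_i+\gamma_j+\lambda_t$, a number $s$, and an integer vector $g$ that is a combination of $s$ dummies.
The task is to return at most $s(\log n)^p$ dummies whose span is within distance $n^p$ of $g$.
This task is NP-hard.
\end{proposition}

The reduction combines a standard use of label cover (see Amaldi and Kann, 1998) with an encoding of linear equations in three-way tables, in the spirit of De Loera and Onn (2006).
The last result shows that the number three in Corollary \ref{cor:frame} (i) is sharp.
It also shows that some factor growing with $N\wedge M\wedge T$ is needed in part (ii).
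It rests on the known fact that sparse random hypergraphs have no short dependencies (see Feige, 2008).

\begin{proposition}[Four Families]\label{prop:four}
There are arbitrarily large panels with $N=M=T$ and effects $\alpha_i+\gamma_j+\lambda_t+\phi_{ij}$ for which every $(\kappa,\rho)$-sparse frame with $\kappa<\infty$ has $\rho\ge n^{1/4}/C$, for an absolute constant $C$.
\end{proposition}

See Appendices \ref{app:lasso}--\ref{app:four} for the proofs.

\section{Discussions}\label{sec:discussions}

Eigenvalue conditions are not needed to exploit sparse fixed effects in three-dimensional panels.
With three families, and with all six when $T$ is fixed, a polynomial-time method estimates the fixed effect component at the oracle rate up to logarithms.
It also gives uniformly valid inference on $\beta$.
This settles the two problems raised by CRS for a new estimator, although not for their de-biased lasso.

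Two questions remain.
First, our powers of $\log n$ are large and have not been optimized, and we make no claim about finite-sample performance.
The values of $\kappa$ and $\rho$ attained on a given panel can be computed before the outcomes are seen.
Second, Proposition \ref{prop:four} excludes sparse frames for four families, but it does not exclude other algorithms.
We do not know whether the oracle rate is attainable in polynomial time in that case.

\newpage
\appendix
\section*{Mathematical Appendix}

We write $\ell=\log(4n)$ and let $1_e$ be the $e$-th unit vector.
The letter $C$ denotes absolute constants that may change from line to line.
In a matrix made of families, each row \emph{touches} exactly one column of each family.
This is the column holding its nonzero entry, or an arbitrary fixed column if there is none.
For a set $F$ of rows, $v(F)$ is the number of columns touched by $F$.
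Selecting and rescaling rows preserves families and chains.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:frame}}\label{app:frame}

\begin{proof}
We may assume $\F\ne\{0\}$.
Let $v(\cdot)$ refer to $[D_1\ D_2\ D_3]$.
Let $U$ have orthonormal columns spanning $\F$, with rows $U_e'$ and leverages $\tau_e=\|U_e\|^2\le1$.
The rows of $U$ in a set $F$ form a matrix of norm at most one and rank at most $v(F)$.
Hence $\sum_{e\in F}\tau_e\le v(F)$.
By Lemma \ref{lem:charge}, we can charge each row to a column that it touches so that each column receives total leverage at most $3$.

In each of $R=\lceil C\ell\rceil$ rounds, select each row $e$ with probability $\tau_e$, all independently.
Let $n_e$ count the selections of $e$.
The matrix $\sum_{e:n_e>0}n_eU_eU_e'/\tau_e$ is a sum of independent positive semidefinite matrices of norm at most one, and its mean is $RI$.
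By Appendix \ref{app:conc}, with probability at least $1/2$ its eigenvalues lie in $[R/2,3R/2]$ and no column is charged with more than $18R$ selected rows.
Both properties can be checked, so we repeat the draw until they hold.
Let $L$ keep the selected coordinates and multiply coordinate $e$ by $\sqrt{2n_e/(R\tau_e)}$.
Then
\[
\|u\|^2\le\|Lu\|^2\le3\|u\|^2\qquad\text{for }u\in\F .
\]

For $r=1,2,3$, let $L_r$ consist of the rows of $L$ charged to columns of $D_r$.
Every nonzero entry in a column of $L_rD_r$ belongs to a row charged to that column.
So these columns have at most $18R$ nonzero entries.
The $h-1$ families $L_rD_{r'}$, $r'\ne r$, form at most two chains.
Let $Q_r$ be the matrix that Lemma \ref{lem:chains} provides for them, and stack $Q_1L_1$, $Q_2L_2$ and $Q_3L_3$ into $\bar Q$.
For $u\in\F$,
\[
\|u\|^2\le\|\bar Qu\|^2\le3(C\ell^4)^{h-1}\|u\|^2 .
\]
The columns of $Q_r$, and those of $Q_rL_rD_{r'}$ for $r'\ne r$, have at most $(C\ell^7)^{h-1}$ nonzero entries.
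The columns of $Q_rL_rD_r$ have at most $18R$ times as many.
Each column of $\bar QD$ thus has at most $54R(C\ell^7)^{h-1}$ nonzero entries.
The matrix $Q=\bar QP_\F/\|\bar QP_\F\|$ has the required properties.
Lemma \ref{lem:step} is invoked at most $3\cdot2^h$ times, so the expected running time is polynomial.
\end{proof}

\subsection{Proof of Corollary \ref{cor:frame}}\label{app:cor}

\begin{proof}
Suppose that each column of $D$ is a sum of at most $r$ columns of $D^*$.
If $Q$ is a $(\kappa,\rho)$-sparse frame for $D^*$, then $QP_\F$ is a $(\kappa,r\rho)$-sparse frame for $D$.

For (i), write $D=D_1+D_2+D_3$, where $D_a$ keeps the $a$-th nonzero entry of each row.
Take $D^*=[D_1\ D_2\ D_3]$ and $r=3$.

For (ii), name the families by their indices, and let $D^*$ consist of $ij$, $it$, $jt$, $j$ and $t$.
The first three span all six families.
Removing $ij$ leaves the chains $(it,t)$ and $(jt,j)$.
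Removing $it$ leaves $(ij,j)$ and $(jt,t)$.
Removing $jt$ leaves $(ij,j)$ and $(it,t)$.
So Assumption \ref{a:structure} holds with $h=5$.
Each $i$ dummy is a sum of at most $T$ of the $it$ dummies, which gives $r=T$.
The six families are symmetric in the three indices, so $T$ may be replaced by $N$ or $M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\begin{proof}
At most $\rho d$ rows are deleted in Step 2.
Every nonzero $u\in\U$ has $\|Q_0u\|^2<\kappa^{-1}\|u\|^2\le\|Qu\|^2$.
The deleted rows therefore define an injective map on $\U$, and $\dim\U\le\rho d$.
The singular value decomposition gives $\Theta Q_0=P_\W$ and $\|\Theta\|^2\le\kappa$, and shows that the range of $\Theta$ is $\W$.

Put $\theta=Q_0g$ and $\delta=H_\mu(Q_0Z)-\theta$.
Since $g=P_\U g+\Theta\theta$,
\begin{equation}\label{eq:error}
\widehat g(Z)-g=P_\U\xi+\Theta\delta,
\end{equation}
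and the two terms are orthogonal.
Let $\Lambda$ be the minimum in the statement.
For any $\eta$, the vector $Q_0D\eta$ has at most $\rho\|\eta\|_0$ nonzero entries, and $\|\theta-Q_0D\eta\|\le\|g-D\eta\|$.
Hence $\sum_a\min(\theta_a^2,\mu^2/4)\le\Lambda$.
Let $J=\{a:|\theta_a|>\mu/2\}$.
On the event $\|Q_0\xi\|_\infty\le\mu/2$, coordinates outside $J$ are set to zero, and $|\delta_a|\le3\mu/2$ for $a\in J$.
It follows that
\begin{equation}\label{eq:delta}
|J|\le4\Lambda/\mu^2,\qquad\delta_{J^c}=-\theta_{J^c},\qquad\|\theta_{J^c}\|^2\le\Lambda,\qquad\|\delta\|^2\le9\Lambda .
\end{equation}
Together with (\ref{eq:error}), this proves the inequality.

The rows of $Q$ have norm at most one, and their squared norms sum to at most $n$.
Markov's inequality and a union bound give $P(\|Q_0\xi\|_\infty>\mu/2)\le n(2K/\mu)^q$.
In the sub-Gaussian case take $q=2\log n$ and $K=\sigma\sqrt q$, so that $2K/\mu\le1/e$.
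\end{proof}

\subsection{Proof of Theorem \ref{thm:inference}}\label{app:inference}

\begin{proof}
Implicit constants depend only on $k$, $q$ and $K$.
We may assume $\mu\ge1$, so that $\Delta\ge1$ and $b=o(n)$.
Apply Theorem \ref{thm:oracle} to each $X_l=m_l+V_l$, and to $Y=(g+\sum_l\beta_lm_l)+(V\beta+\varepsilon)$.
In each case $\kappa\Lambda=O(\Delta)$, and the required event has probability tending to one.
Let $P^\perp=I-P_\U$.
By (\ref{eq:error}),
\[
\widetilde X_l=P^\perp V_l-r_l,\qquad\widetilde Y-\widetilde X\beta=P^\perp\varepsilon-r_0,
\]
where each $r_l$, $0\le l\le k$, is a bounded linear combination of the $k+1$ vectors $\Theta\delta$.
In particular $P^\perp r_l=r_l$ and $\|r_l\|^2=O_p(\Delta)$.

Let $\xi$ be any of $\varepsilon,V_1,\dots,V_k$, so that $\E\xi\xi'\preceq K^2I$.
By (\ref{eq:delta}),
\[
\xi'\Theta\delta=(\Theta'\xi)_J'\delta_J-(\Theta'\xi)_{J^c}'\theta_{J^c}.
\]
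The set $J$ and the vector $\theta$ are nonrandom.
Thus $\E\|(\Theta'\xi)_J\|^2\le K^2\kappa|J|=O(\Delta)$, and the last term has second moment at most $K^2\kappa\Lambda=O(\Delta)$.
It follows that $\xi'r_l=O_p(\Delta)$.
Furthermore, $\E\|P_\U V_l\|^2\le K^2\rho d$, and conditioning on $V$ gives $\E(V_l'P_\U\varepsilon)^2\le K^4\rho d$.
Therefore
\begin{align*}
\widetilde X'(\widetilde Y-\widetilde X\beta)&=V'\varepsilon+O_p(\sqrt{\rho d}+\Delta)=V'\varepsilon+o_p(\sqrt n),\\
\widetilde X'\widetilde X&=V'V+O_p(\rho d+\Delta)=V'V+o_p(n).
\end{align*}
Let $\psi_c=V_c'\varepsilon_c$, and let $n_c$ be the size of cluster $c$.
By Assumption \ref{a:moments}, $\Gamma$ and $\Omega$ are bounded, and both $\E\|V_c\|^4$ and $\E\|\psi_c\|^4$ are $O(n_c^2)$.
Also $\sum_cn_c^2\le bn=o(n^2)$.
Chebyshev's inequality gives $V'V/n=\Gamma+o_p(1)$ and $n^{-1}\sum_c\psi_c\psi_c'=\Omega+o_p(1)$.
Lyapunov's theorem gives $\Omega^{-1/2}V'\varepsilon/\sqrt n\leadsto N(0,I_k)$.
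This proves the expansion.

For the variance estimator, define a norm by $|u|^4=\sum_c\|u_c\|^4$.
It satisfies $|u|\le\|u\|$ and $|u|^4\le b\sum_eu_e^4$.
For $\xi$ as above, $|\xi|^4=O_p(bn)$.
Since $\E(P_\U\xi)_e^4\le K^4(P_\U)_{ee}^2$, we also have $|P_\U\xi|^4=O_p(b\rho d)$.
Now
\[
\widetilde X_l-V_l=-P_\U V_l-r_l,\qquad
\widehat\varepsilon-\varepsilon=-P_\U\varepsilon-r_0-\widetilde X(\widehat\beta-\beta),
\]
and $\|\widetilde X(\widehat\beta-\beta)\|=O_p(1)$.
So $|\widetilde X_l-V_l|^4$ and $|\widehat\varepsilon-\varepsilon|^4$ are $O_p(b\rho d+\Delta^2)=o_p(n/b)$.
The inequality $\sum_c(u_c'w_c)^2\le|u|^2|w|^2$ then yields
\[
\sum_c\|\widetilde X_c'\widehat\varepsilon_c-\psi_c\|^2=o_p(n).
\]
By the Cauchy--Schwarz inequality, $\widehat\Omega=\Omega+o_p(1)$, and the remaining claims follow.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lasso}}\label{app:lasso}

\begin{proof}
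Take $T$ disjoint blocks, each with exporters $i_1,i_2$ and importers $j_1,j_2$.
Observe $(i_1,j_1)$ and $(i_2,j_2)$ at all $T$ dates, and $(i_1,j_2)$ once.
Call the last observation $e$.
Then $n=T(2T+1)\le3T^2$.
Write $Z=D\eta+\xi$, and let $d_a$ be the dummy of country $a$.
By duality, the lasso residual $r$ is the projection of $Z$ on the set $\{r:|d_a'r|\le w_a\text{ for all }a\}$.
The estimation error is $\xi-r$.
In each block, the maximum of $r_e$ over this set is attained and equals
\[
\omega=\min(w_{i_1}+w_{j_1},\,w_{i_2}+w_{j_2}).
\]

Suppose that some block has $\omega>\sqrt T$.
Take $D\eta=G(d_{i_1}-d_{j_1})=G1_e$.
The residual minimizes $\|\xi-r\|^2-2Gr_e$ over the set, so $r_e\to\omega$ as $G\to\infty$.
By Fatou's lemma, the supremum of the risk is at least $\E(\xi_e-\omega)^2>T$.

Otherwise take $\eta=0$.
In every block, $w_{j_1}$ or $w_{i_2}$ is at most $\sqrt T$.
The corresponding dummy $d_a$ covers $T$ observations, on which the squared error is at least $(|d_a'\xi|-\sqrt T)_+^2/T$.
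The mean of this variable is a positive absolute constant.
Summing over the $T$ blocks completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}\label{app:hard}

\begin{proof}
A label cover instance consists of a bipartite graph with edge set $\mathcal E$, an alphabet, and a map $f_e$ of the alphabet into itself for each edge $e=(u,w)$.
A labeling of the vertices satisfies $e$ if $f_e$ sends the label of $u$ to that of $w$.
Dinur and Steurer (2014) prove the following for every constant $p'>0$.
For instances whose size and alphabet size are at most $m$, it is NP-hard to distinguish those in which all edges can be satisfied from those in which at most a fraction $\delta=(\log m)^{-p'}$ can.
We take $p'=p+2$ and discard isolated vertices.

Consider the linear system
\[
\sum_{a'}z_{w,a'}=1,\qquad z_{e,a}=z_{u,a},\qquad z_{w,a'}=\sum_{a:f_e(a)=a'}z_{e,a},
\]
over all edges $e=(u,w)$ and labels $a,a'$.
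Add a variable $z_0=0$, and evaluate each sum along a balanced binary tree of auxiliary variables.
Every equation then reads $z_i+z_j=z_t$ with $t\ne0$, or $z_i=1$ with $i\neq0$.

If all edges can be satisfied, the indicators of the labels give a solution with at most $C|\mathcal E|\log m$ nonzero variables.
Conversely, take any solution, and let $A_u=\{a:z_{u,a}\ne0\}$.
Give each $w$ a label $a'$ with $z_{w,a'}\ne0$, and each $u$ a uniformly random label in $A_u$.
The edge $(u,w)$ is satisfied with probability at least $1/|A_u|$.
If at most a fraction $\delta$ can be satisfied, the Cauchy--Schwarz inequality gives $\sum_{(u,w)\in\mathcal E}|A_u|\ge|\mathcal E|/\delta$.
So at least $|\mathcal E|/\delta$ of the variables $z_{e,a}$ are nonzero.

Now index exporters, importers and dates by the variables.
Observe the triples $(i,0,i)$ and $(0,i,i)$ for all $i$, including $i=0$, and the triple $(i,j,t)$ for each equation $z_i+z_j=z_t$.
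Let $g=0$ on all of these.
For each equation $z_i=1$, observe $(i,0,0)$ and let $g=G$ there, where $G=n^{n+p}$.

A solution $z$ represents $g$ through $\alpha_i=\gamma_i=-\lambda_i=Gz_i$.
Conversely, any representation of $g$ satisfies $\alpha_i-\alpha_0=\gamma_i-\gamma_0=\lambda_0-\lambda_i$.
Dividing this common value by $G$ gives a solution $z$.
If $\alpha_i=\gamma_i=\lambda_i=0$, the triple $(0,i,i)$ forces $\alpha_0=0$, and so $z_i=0$.
The representation therefore uses at least as many dummies as $z$ has nonzero entries.

The squared distance from the zero-one vector $g/G$ to a span of dummies is a ratio of integer Gram determinants.
By Hadamard's inequality it is either zero or at least $n^{-n}$.
A span within distance $n^p$ of $g$ must therefore contain $g$.
Take $s=\lceil3C|\mathcal E|\log m\rceil$.
Since $n$ is polynomial in $m$, we have $s(\log n)^p<|\mathcal E|/\delta$ for large $m$.
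Running an algorithm for the task within its time bound, and checking its output, distinguishes the two cases.
\end{proof}

The same encoding applied to $z_1=1$ and $z_i+z_i=z_{i+1}$ gives a unit vector in $\F$ whose representations all have exponentially large coefficients.
This justifies the statement about eigenvalues in the introduction.

\subsection{Proof of Proposition \ref{prop:four}}\label{app:four}

\begin{proof}
Draw $n_0=\lfloor N^{4/3}/100\rfloor$ independent uniform triples from $\{1,\dots,N\}^3$.
Call a nonempty set of draws \emph{closed} if, in each of the three indices, every value that occurs does so at least twice.
In a closed set of size $r$, at least $r/2$ draws repeat an earlier value in each index.
A given set of size $r\le N^{1/3}$ is thus closed with probability at most $\{2^r(r/N)^{r/2}\}^3$.
The expected number of closed sets of size at most $N^{1/3}$ is at most
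\[
\sum_{1\le r\le N^{1/3}}\big(8e\,n_0\,r^{1/2}N^{-3/2}\big)^r\le\sum_{r\ge1}(0.22)^r<\frac13 .
\]
The expected number of draws that share their pair $(i,j)$ with another draw is at most $n_0^2/N^2=o(n_0)$.
Delete those draws.
For large $N$ we obtain a panel with $n\in[n_0/2,n_0]$ observations, no repeated pair, and no closed set of size at most $N^{1/3}$.

The pair dummies are now the unit vectors.
So a sparse frame $Q$ has rank $n$ and at most $\rho n$ nonzero entries.
At most $3N\rho$ of its rows fail to be orthogonal to all main effect dummies.
The support of every other nonzero row is closed, and so has more than $N^{1/3}$ elements.
Hence $(n-3N\rho)N^{1/3}\le\rho n$.
This gives $\rho\ge\min\{n/(6N),N^{1/3}/2\}\ge n^{1/4}/C$.
\end{proof}

\section{Auxiliary Lemmas}

Every design matrix in this section has at most $n$ rows.

\subsection{Concentration Inequalities}\label{app:conc}

Let $G$ be a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $B$.
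Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\E G$.
By Tropp (2012, Theorem 1.1),
\[
P\big(\lambda_{\min}(G)\le\lambda_-/2\big)\le ne^{-\lambda_-/(8B)},\qquad
P\big(\lambda_{\max}(G)\ge3\lambda_+/2\big)\le ne^{-\lambda_+/(12B)} .
\]
We also use the scalar Chernoff bound: a sum of independent indicators with mean at most $x$ exceeds $6x$ with probability at most $2^{-6x}$.

\subsection{Charging Rows to Columns}

\begin{lemma}[Charging]\label{lem:charge}
Consider a matrix made of at most three families.
Suppose that numbers $\tau_e\ge0$ satisfy $\sum_{e\in F}\tau_e\le Bv(F)$ for every set $F$ of rows.
In polynomial time, each row can be charged to a column that it touches so that the $\tau_e$ charged to any column sum to at most $3B$.
\end{lemma}

\begin{proof}
Let $F$ be the set of rows not yet charged.
For each column touched by $F$, add up $\tau_e$ over the rows of $F$ that touch it.
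These $v(F)$ sums total at most $3Bv(F)$, so one of them is at most $3B$.
Charge to that column all rows of $F$ that touch it, and repeat.
No column is chosen twice.
\end{proof}

\subsection{Short Dependencies}

In the next three lemmas, $A$ consists of one or two families and has rows $A_e$.
Call a set of rows \emph{thin} if each of its subsets $F$ satisfies $|F|\le3v(F)$.
Put $\nu=4\lceil\log_2(2n)\rceil+6$.

\begin{lemma}[Short Dependencies]\label{lem:short}
Given a set of rows of $A$, one can in polynomial time either certify that it is thin or find in it a linearly dependent set of at most $\nu$ rows.
\end{lemma}

\begin{proof}
View columns as vertices and rows as edges, or as loops if there is only one family.
Repeatedly delete a vertex that meets at most three remaining edges, together with those edges.
If all edges disappear, each was deleted with one of its own endpoints, and no vertex accounts for more than three.
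The set is then thin.

Otherwise a nonempty graph remains, with at most $2n$ vertices, each meeting at least four edges.
Let $B_r$ be the ball of radius $r$ about a fixed root.
Take the first $r$ with $|B_{r+1}|<2|B_r|$, so that $r\le\log_2(2n)$.
At least $2|B_r|$ edges meet $B_r$, and all lie within $B_{r+1}$.
A breadth-first tree of $B_{r+1}$ has at most $2|B_r|-2$ edges, so it omits two of them.
Take these two edges and the tree paths from their endpoints to the root.
The resulting subgraph has at most $4(r+1)+2\le\nu$ edges, and one more edge than it has vertices.
Its rows outnumber the columns on which they are supported, so they are dependent.
\end{proof}

\subsection{Disjoint Replicas}

A \emph{replica} of row $e$ is a vector $\pi$ with $\pi'A=A_e$, $\|\pi\|_\infty\le1$, and at most $\nu$ nonzero entries.

\begin{lemma}[Replicas]\label{lem:replicas}
In polynomial time one can find, for every row $e$, a list of $w_e\ge1$ replicas with pairwise disjoint supports such that the following hold.
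Here $S_e$ is the union of these supports.
\begin{enumerate}[(i)]
\item For every row $f$, $\sum_{e:f\in S_e}1/w_e\le C\ell^3$.
\item For every set $F$ of rows, $\sum_{e\in F}1/w_e\le C\ell^5v(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.}
We first describe a \emph{sweep} of a set of rows, all initially active.
In each round, use Lemma \ref{lem:short} to extract disjoint dependent sets of size at most $\nu$ from the active rows, until the remainder is certified thin.
In each extracted set, take a nontrivial linear relation and solve it for a row whose coefficient is largest in absolute value.
This gives a replica of that row, supported on the other rows of the set.
We say that the row is \emph{served}.
Deactivate the served rows and the thin remainder.

Each round multiplies the number of active rows by at most $1-1/\nu$.
So the sweep ends within $\zeta=\lceil\nu\log n\rceil+1\le C\ell^2$ rounds.
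Each row is served at most once and lies in the support of at most $\zeta$ replicas.
The unserved rows form a union of at most $\zeta$ thin sets.

\textbf{Step 2.}
Let $t^*$ be the smallest power of two that is at least $n$, and run stages $t=1,\dots,t^*$.
At stage $t$, say that two rows \emph{conflict} if one lies in the support of a replica of the other from an earlier stage.
Each row has at most $(t-1)(\nu+\zeta)$ conflicts.
Greedy coloring splits all rows into at most $t(\nu+\zeta)$ classes without internal conflicts.
Sweep each class separately.

By construction, the replicas that one row receives at different stages have disjoint supports.
At each stage, a row lies in the support of at most $\zeta$ replicas.
For any $F$, at most $Btv(F)$ rows of $F$ are unserved at stage $t$, where $B=3\zeta(\nu+\zeta)\le C\ell^4$.

\textbf{Step 3.}
Let $t_e$ be the largest $t\in\{1,2,4,\dots,t^*\}$ such that $e$ is served in at least half of the first $t$ stages.
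The list of $e$ consists of its replicas from the first $t_e$ stages.
If there is no such $t$, put $t_e=1/2$ and let the list consist of $1_e$ alone.
In either case $w_e\ge t_e/2$.

A listed replica from stage $t$ belongs to a row with $w_e\ge t/2$.
The sum in (i) is therefore at most $1+\sum_{t\le t^*}2\zeta/t\le C\ell^3$.

For (ii), a row with $t_e=t<t^*$ is unserved in more than $t$ of the first $2t$ stages.
In those stages, rows of $F$ are unserved at most $4Bt^2v(F)$ times in total.
Thus at most $4Btv(F)$ rows of $F$ have $t_e=t$, and they contribute at most $8Bv(F)$ to the sum.
The rows with $t_e=t^*$ contribute at most $2$.
Adding over the $O(\ell)$ possible values of $t_e$ proves (ii).
\end{proof}

\subsection{Removing One Family}

\begin{lemma}[Reduction]\label{lem:step}
In expected polynomial time one can find matrices $H$ and $L$ with the following properties, where the rows of $L$ are indexed by a subset of the rows of $A$.
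\begin{enumerate}[(i)]
\item $HA=0$, and row $e$ of $LA$ is a positive multiple of $A_e$.
\item $\|u\|^2\le\|Hu\|^2+\|Lu\|^2\le C\ell^4\|u\|^2$ for every vector $u$.
\item Each column of $H$ and of $L$ has at most $C\ell^5$ nonzero entries.
\item Each row $e$ of $L$ is charged to a column of $A$ that $e$ touches, and no column is charged with more than $C\ell^7$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\pi_e$ be the average of the list of $e$ from Lemma \ref{lem:replicas}.
For each $e$, repeat the following $R=\lceil C_0\ell^2\rceil$ times, with all draws independent.
Draw $\pi$ uniformly from the list of $e$ and record the \emph{difference} $1_e-\pi$.
Then, with probability $1/w_e$, record the \emph{scaled average} $\sqrt{w_e}\,\bar\pi_e$.

Every recorded vector has squared norm at most $\nu+1$.
For scaled averages this holds because the replicas in a list have disjoint supports.
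Let $G$ be the sum of the outer products of the recorded vectors.
By Jensen's inequality,
\[
u'(\E G)u\ge R\sum_e\big\{(u_e-\bar\pi_e'u)^2+(\bar\pi_e'u)^2\big\}\ge\frac R2\|u\|^2 .
\]
The number of recorded vectors that are nonzero at $f$ is a sum of independent indicators.
By Lemma \ref{lem:replicas} (i), its mean is at most
\[
R\Big(1+2\sum_{e:f\in S_e}1/w_e\Big)\le CR\ell^3 .
\]
Charge the rows to columns by Lemma \ref{lem:charge}, with $\tau_e=1/w_e$ and the bound of Lemma \ref{lem:replicas} (ii).
The number of scaled averages recorded for the rows charged to one column is a sum of independent indicators with mean at most $CR\ell^5$.

Take $C_0$ to be a large absolute constant.
By Appendix \ref{app:conc} and a union bound, with probability at least $1/2$ we have $G\succeq(R/4)I$, each coordinate is nonzero in at most $C\ell^5$ recorded vectors, and each column is charged with at most $C\ell^7$ scaled averages.
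These properties can be checked, so we repeat the draw until they hold.
The Cauchy--Schwarz inequality on the support of each recorded vector then gives $u'Gu\le(\nu+1)C\ell^5\|u\|^2$.

Let the rows of $H$ be the differences multiplied by $2/\sqrt R$.
If the scaled average of $e$ was recorded $n_e\ge1$ times, let row $e$ of $L$ be $2\sqrt{n_ew_e/R}\,\bar\pi_e'$.
Then $H'H+L'L=4G/R$, which gives (ii).
Property (i) follows from the definition of a replica, and (iii) and (iv) were verified above.
\end{proof}

\subsection{Two Chains}

\begin{lemma}[Two Chains]\label{lem:chains}
Suppose that $m\ge0$ families $D_1,\dots,D_m$ form at most two chains.
For fixed $m$, one can find in expected polynomial time a matrix $Q$ such that
\[
\|u\|^2\le\|Qu\|^2\le(C\ell^4)^m\|u\|^2\qquad\text{for every vector }u,
\]
and each column of $Q,QD_1,\dots,QD_m$ has at most $(C\ell^7)^m$ nonzero entries.
\end{lemma}

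\begin{proof}
We use induction on $m$, starting from $Q=I$ for $m=0$.
For $m\ge1$, let $A$ consist of one family with the largest column space from each nonempty chain.
Label these $D_1$ and, if there are two chains, $D_2$.
Apply Lemma \ref{lem:step} to $A$.
Every $D_r$ equals $A$ times some matrix.
Hence $HD_r=0$, and the matrices $LD_r$ arise from the $D_r$ by a common selection and rescaling of rows.

Let $L_a$ consist of the rows of $L$ charged to columns of $D_a$, for $a=1,2$, and omit it if it is empty.
Each column of $L_aD_a$ has at most $C\ell^7$ nonzero entries.
The $m-1$ families $L_aD_r$, $r\ne a$, form at most two chains, so the induction hypothesis supplies a matrix $Q_a$ for them.
Stack $H$, $Q_1L_1$ and $Q_2L_2$ into $Q$.
The norm bounds follow from Lemma \ref{lem:step} (ii) and those for $Q_a$.

Let $\rho_{m-1}\ge1$ be the sparsity bound for $m-1$ families.
By Lemma \ref{lem:step} (iii), a column of $Q$ has at most $C\ell^5(1+\rho_{m-1})$ nonzero entries.
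A column of $Q_aL_aD_r$ has at most $\rho_{m-1}$ nonzero entries if $r\ne a$, and at most $C\ell^7\rho_{m-1}$ if $r=a$.
So the bound $\rho_m=C\ell^7\rho_{m-1}$ holds, which completes the induction.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Amaldi, E., and V. Kann (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science} 209.
\item Atamt\"urk, A., and A. G\'omez (2018). Strong formulations for quadratic optimization with M-matrices and indicator variables. \emph{Mathematical Programming} 170.
\item Belloni, A., V. Chernozhukov, and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81.
\item Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37.
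\item Chiang, H. D., J. Rodrigue, and Y. Sasaki (2019). Post-selection inference in three-dimensional panel data. arXiv:1904.00211.
\item Chu, T., Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. arXiv:1805.12051.
\item De Loera, J. A., and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization} 17.
\item Dinur, I., and D. Steurer (2014). Analytical approach to parallel repetition. \emph{Proceedings of STOC}.
\item Donoho, D. L., and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.
\item Feige, U. (2008). Small linear dependencies for binary vectors of low weight. In \emph{Building Bridges}, Springer.
\item Foster, D., H. Karloff, and J. Thaler (2015). Variable selection is hard. \emph{Proceedings of COLT}.
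\item Han, S., A. G\'omez, and J.-S. Pang (2022). On polynomial-time solvability of combinatorial Markov random fields. Preprint.
\item Jochmans, K., and M. Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87.
\item Katz, J., and L. Trevisan (2000). On the efficiency of local decoding procedures for error-correcting codes. \emph{Proceedings of STOC}.
\item Kelner, J. A., F. Koehler, R. Meka, and D. Rohatgi (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
\item Kelner, J. A., F. Koehler, R. Meka, and D. Rohatgi (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
\item Kock, A. B. (2016). Oracle inequalities, variable selection and uniform inference in high-dimensional correlated random effects panel data models. \emph{Journal of Econometrics} 195.
\item Kock, A. B., and H. Tang (2019). Uniform inference in high-dimensional dynamic panel data models with approximately sparse fixed effects. \emph{Econometric Theory} 35.
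\item Koles\'ar, M., U. K. M\"uller, and S. T. Roelsgaard (2026). The fragility of sparsity. arXiv:2311.02299.
\item Lin, H., V. Mirrokni, and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
\item Lu, X., K. Miao, and L. Su (2021). Determination of different types of fixed effects in three-dimensional panels. \emph{Econometric Reviews} 40.
\item M\'aty\'as, L. (1997). Proper econometric specification of the gravity model. \emph{The World Economy} 20.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.
\item Spielman, D. A., and N. Srivastava (2011). Graph sparsification by effective resistances. \emph{SIAM Journal on Computing} 40.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\item Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proceedings of COLT}.
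\item Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electronic Journal of Statistics} 11.
\end{list}

\end{document}
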